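# How large must a bank of linear virtual actuators be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many linear controllers, or virtual actuators, a bank must contain in order to stabilise a sampled linear plant after any $f$ persistent outages among its $m$ actuators. The controllers may have any order. Their matrices may depend on the current sampling period, but not otherwise on time. For detectable plants that remain stabilisable after any $s\ge f$ outages, we prove that the worst-case bank size under uniform sampling is $(m/s)^{f-1}$, up to a factor $9^f$. The lower bound uses single-sensor plants and holds for every finite set of sampling periods. A second lower bound holds whatever the redundancy: a plant with $p$ sensors needs at least $(f+1)/(2p)$ controllers if one of its unstable modes is sufficiently fast relative to a sampling period, or sufficiently close to a blocking zero. If the plant admits a stable observer and each actuator alone can stabilise it under arbitrary variation of the period, then $\lceil (f+1)/2\rceil$ controllers suffice, which matches the second bound for $p=1$.

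## I. Introduction

An active fault-tolerant control system stores several control laws and uses a fault detection and isolation (FDI) unit to choose among them. In the virtual actuator (VA) approach [2], [3], the nominal controller stays in the loop, and the stored objects are blocks placed between it and the plant. Osella, Haimovich and Seron [1] extended this approach to controller-driven sampling, where the sampling period is varied on line within a finite set. Their bank has one VA for each single actuator outage, and they assume that the FDI unit identifies the outage correctly.

With up to $f$ simultaneous outages among $m$ actuators, such a bank has $\sum_{j\le f}\binom mj$ entries, and the FDI unit must distinguish as many cases. One entry may, however, serve several faults. The size of the smallest adequate bank therefore measures how much diagnosis is really needed. Its logarithm is the number of bits that the FDI unit has to deliver.

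Banks with one entry are the subject of reliable, or passive, fault-tolerant control [4]–[6]. The closest result to ours is due to Stoustrup and Blondel [7]. In its actuator form, it states that one linear time-invariant controller tolerates any single outage if each actuator alone can stabilise the plant. The number of actuators needed to retain controllability after $f$ outages has also been studied [8]. To our knowledge, the literature gives no lower bound on the bank size that grows with $m$ or $f$ and holds for controllers of arbitrary order.

In the present paper, we establish two such bounds, together with designs that match or nearly match them. Our main result concerns plants that remain stabilisable after any $s\ge f$ outages. Under uniform sampling, the FDI unit must deliver
$$(f-1)\log_2(m/s)+O(f)$$
bits in the worst case, and this many always suffice. For $s=f$ fixed, the worst-case bank size is $\Theta(m^{f-1})$, against $\Theta(m^f)$ for full isolation. Thus controller design can save the cost of locating one fault, and in general no more.

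Our second result applies to every plant with $p$ sensors that has a sufficiently fast, or nearly cancelled, unstable mode. Such a plant needs at least $(f+1)/(2p)$ entries, however redundant its actuators are. Under uniform sampling, $\lceil (f+1)/p\rceil$ entries suffice for generic plants with at least $p$ states and $p$ actuators. For $p=1$, if each actuator alone can stabilise the plant, the exact answer is $\lceil (f+1)/2\rceil$, also under controller-driven sampling.

The lower bounds concern linear controllers whose matrices depend only on the sampling period, as in [1]. Some restriction of this kind is necessary, since controllers with a clock can stabilise finite families of plants [9]. The proofs use the fact that the closed-loop characteristic polynomials of the different faults have no zeros in the unit disc, yet satisfy linear relations. Relations with three terms are governed by the theorems of Picard and Schottky, whose role in simultaneous stabilisation is well known [10]. We need relations of any length, and prove a version of Borel's theorem for this purpose.

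Section II states the problem and Section III gives the designs. Section IV contains the lower bounds and the main theorems. An example and conclusions follow in Sections V and VI.

## II. Problem formulation

### A. Continuous-time plant

We consider the plant
$$\dot x=Ax+BFu,\qquad y=Cx,\qquad F=\operatorname{diag}(\varphi),\tag{1}$$
with $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The *fault pattern* $\varphi\in\{0,1\}^m$ is constant, and $\varphi_j=0$ means that actuator $j$ is lost.

### B. Sampling and actuator redundancy

The input is held between samples, and each sampling period $h$ is taken from a finite set $\mathcal H\subset(0,\infty)$. At the sampling instants,
$$x^+=A^hx+B^hFu,\qquad A^h=e^{Ah},\qquad B^h=\int_0^he^{At}B\,dt .$$
Column $j$ of $B^h$ is denoted by $b_j^h$. Sampling is *uniform* if $\mathcal H$ has one element. Throughout, *stable* means exponentially stable, uniformly over all sequences of periods in $\mathcal H$.

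We say that the plant has *$s$ spare actuators* if

- there are gains $L^h$ making $\{A^h-L^hC:h\in\mathcal H\}$ stable, and
- for each pattern with at most $s$ zeros, there are gains $M^h$ making $\{A^h+B^hFM^h:h\in\mathcal H\}$ stable.

For $s=1$, these are the gains assumed in [1]. Under uniform sampling, the two conditions are detectability and stabilisability of the sampled plant.

### C. Banks of controllers and virtual actuators

A *controller* is a real system of any finite order of the form
$$w^+=A_c^hw+B_c^hy,\qquad u=C_c^hw+D_c^hy .\tag{2}$$
For $1\le f<m$, the *bank size* $\kappa(f)$ is the least number of controllers such that, for every pattern with at most $f$ zeros, one of them makes the closed loop stable.

A linear nominal controller connected to a VA has the form (2) when the references are zero. Hence lower bounds on $\kappa(f)$ apply to banks of VAs. Conversely, any controller $\mathcal K$ of the form (2) can be used as a VA. If $u_c$ and $y_c$ are the output and input of the nominal controller, set
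$$\xi^+=A^h\xi+B^hu_c,\qquad y_c=C\xi,\qquad u=u_c+\mathcal K(y-y_c).$$
The nominal controller then sees a healthy plant. The difference $x-\xi$ obeys the faulty plant's equation in closed loop with $\mathcal K$, forced by $-B^h(I-F)u_c$. Thus the upper bounds apply to banks of VAs as well.

## III. Controller and virtual actuator design

This section gives three designs for a single entry of the bank. They are assembled into banks in Section IV.

### A. One outage under uniform sampling

We write transfer functions in the delay variable $\zeta=1/z$, so that the healthy plant is
$$P(\zeta)=\zeta C(I-\zeta A^h)^{-1}B^h .\tag{3}$$
Let $\mathcal S$ be the principal ideal domain of real rational functions without poles in $|\zeta|\le1$. With $A_o=A^h-L^hC$ stable, we have $P=D^{-1}N$, where
$$D=I-\zeta C(I-\zeta A_o)^{-1}L^h,\qquad N=\zeta C(I-\zeta A_o)^{-1}B^h .$$
Put $d=\det D=\det(I-\zeta A^h)/\det(I-\zeta A_o)$. We use two standard facts [11], [12].

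(F1) If $(A^h,B^hF)$ is stabilisable, then $[D\ \ NF]$ has a right inverse over $\mathcal S$. If, in addition, $X,Y$ are matrices over $\mathcal S$ and $DX+NFY$ is invertible over $\mathcal S$, then a minimal realisation of $u=-YX^{-1}y$ stabilises the plant with fault matrix $F$.

(F2) Let $a,b\in\mathcal S$, $b\ne0$, have no common zero in $|\zeta|\le1$, and let $a$ be positive at the zeros of $b$ in $[-1,1]$. Then $a+bq$ is invertible in $\mathcal S$ for some $q\in\mathcal S$.

The next lemma extends the result of [7] to plants that may need all but one of their actuators.

**Lemma 1.** Under uniform sampling, a plant with one spare actuator has $\kappa(1)=1$.

*Proof.* Let $N_j$ be column $j$ of $N$ and $Y_j$ row $j$ of $Y$. If $DX+NY=I$ and actuator $j$ fails, then
$$\det(DX+NFY)=1-t_j,\qquad t_j:=Y_jN_j .$$
By (F1), it suffices to make every $1-t_j$ invertible.

Let $\omega$ be a zero of $d$ with $|\omega|\le1$, and fix an actuator $k$. By (F1), there is a set $J\not\ni k$ such that the columns $N_j(\omega)$, $j\in J$, form a basis of $\mathbb C^p/\operatorname{im}D(\omega)$. Solve $D(\omega)X+N(\omega)Y=I$ in constant matrices with $Y_j=0$ for $j\notin J$. Multiplying on the right by $N_j(\omega)$ and reducing modulo $\operatorname{im}D(\omega)$ gives $t_j=1$ for $j\in J$. Also $t_j=0$ for $j\notin J$. The average of these solutions over $k=1,\dots,m$ therefore has $0\le t_j<1$ for all $j$.

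Make these choices compatibly with complex conjugation. Interpolate the averaged solutions at all such $\omega$ by real polynomial matrices $X_1,Y_1$. Then $E=I-DX_1-NY_1$ vanishes at each $\omega$. Take $X_0,Y_0$ over $\mathcal S$ with $DX_0+NY_0=I$, and set
$$X=X_1+X_0E,\qquad Y=Y_1+Y_0E .$$
Now $DX+NY=I$, and $1-t_j(\omega)>0$ for all $j$ and $\omega$.

The substitution $(X,Y)\mapsto(X-\operatorname{adj}(D)NQ,\ Y+dQ)$ preserves $DX+NY=I$. It allows us to change each $t_j$, independently, by any multiple of $dn_j$, where $n_j$ is a greatest common divisor of the entries of $N_j$. If $N_j=0$, then $1-t_j=1$ already. Otherwise, $1-t_j$ is positive at all zeros of $dn_j$ in the closed disc, because it equals $1$ at those of $n_j$. Fact (F2) completes the proof. ∎

### B. Two actuators under controller-driven sampling

For two actuators, interpolation can be replaced by a construction that works for every sequence of periods.

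**Lemma 2.** For any $\mathcal H$, a plant with $m=2$ and one spare actuator has $\kappa(1)=1$.

*Proof.* For $j=1,2$, let $M_j^h$ be row gains making $\{A^h+b_j^hM_j^h\}$ stable. Define the stable systems
$$\begin{aligned}
\mathcal N_j&:v\mapsto Ce,& e^+&=(A^h-L^hC)e+b_j^hv,\\
\mathcal Y_j&:r\mapsto M_j^h\theta,& \theta^+&=(A^h+b_j^hM_j^h)\theta+L^hr,
\end{aligned}$$
and let $T_j=-\mathcal Y_j\mathcal N_j$. The system $1-T_j$ has input $v$, state $(e,\theta)$ and output $v+M_j^h\theta$. It satisfies
$$(e+\theta)^+=A^h(e+\theta)+b_j^h(v+M_j^h\theta).\tag{4}$$

For a real polynomial $q$ to be chosen, consider the controller
$$u_j=\big[\tfrac12+(1-T_j)q(T_j)\big]\mathcal Y_jr,\qquad r=y-C\hat x,$$
$$\hat x=\sum_{j=1}^2\big(\tfrac12\theta_j+e_j'+\theta_j'\big).$$
Products are realised as cascades. Here $\theta_j$ is the state of the rightmost factor $\mathcal Y_j$, and $(e_j',\theta_j')$ is the state of the factor $1-T_j$. By (4), $\hat x^+=A^h\hat x+B^hu+L^hr$ for every initial state. Hence $\tilde x=x-\hat x$ satisfies
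$$\tilde x^+=(A^h-L^hC)\tilde x-B^h(I-F)u,\qquad r=C\tilde x .$$

For $F=I$, the closed loop is a cascade of stable systems. If actuator $j$ fails, then
$$\pi(T_j)u_j=g,\qquad \pi(t):=1-t/2-t(1-t)q(t),\tag{5}$$
where $g$ collects the responses to initial conditions.

Choose $\gamma<1$ larger than the decay factors of the stable families above, and use the norm $\sup_k\gamma^{-k}|v_k|$. Uniformly in the sequence of periods, $\|T_j\|\le\tau$ for some $\tau$, and $\|g\|$ is at most a constant times the norm of the initial state.

The function $(1-t/2-2^{-t})/(t(1-t))$ is entire. Take for $q$ a Taylor polynomial of it, of degree so high that $\pi(t)$, which approximates $2^{-t}$, has no zero in $|t|\le\tau$. The power series of $1/\pi$ then gives a uniformly bounded inverse of $\pi(T_j)$. Since $T_j$ is strictly causal, (5) has only one solution. Thus $u_j$ decays exponentially, and so do $\tilde x$ and all controller states. ∎

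### C. As many actuators as sensors

The third design is a cyclic form of daisy chaining [13]: each actuator takes over what its predecessor fails to deliver.

**Lemma 3.** Consider uniform sampling and a plant with $m=p$ and $m-1$ spare actuators. Suppose that every eigenvalue $\mu$ of $A^h$ with $|\mu|\ge1$ is simple and satisfies
$$\det\begin{bmatrix}\mu I-A^h&B^h\\ C&0\end{bmatrix}\ne0 .\tag{6}$$
Then one controller stabilises all nonzero patterns.

*Proof.* Each zero $\omega$ of $d$ in the closed disc is simple, and $N(\omega)$ is invertible by (6). Let $v$ span the left kernel of $D(\omega)$, and put $\beta=vN(\omega)$. Every entry of $\beta$ is nonzero, by (F1) applied to a single actuator.

Read indices modulo $p$. Choose multiples $\tau_i$ of $\det N$ in $\mathcal S$ with $\tau_i(\omega)=\beta_i/\beta_{i+1}$ at every $\omega$. Let $T$ have entries $T_{i+1,i}=\tau_i$ and zeros elsewhere. Then $T=YN$ for some $Y$ over $\mathcal S$, and $\beta T(\omega)=\beta$. It follows that $v(I-NY)(\omega)=0$. The rows of $\operatorname{adj}D(\omega)$ are multiples of $v$, so $X=D^{-1}(I-NY)$ is over $\mathcal S$. Finally,
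$$\det(DX+NFY)=\det\big(I-(I-F)T\big)=1$$
for $F\ne0$, because setting a row of $T$ to zero makes it nilpotent. Apply (F1). ∎

## IV. Size of the bank

We first determine constraints on the set of patterns that one controller can stabilise. The main results, Theorems 1 and 2, then follow by counting.

### A. Linear relations among zero-free functions

Borel's theorem states that a vanishing sum of zero-free entire functions splits into vanishing sums of mutually proportional terms. Cartan [14] obtained a partial analogue for sequences of functions on a disc. The full analogue that he conjectured is false [15]; see [16] for recent results. We show that a complete splitting does hold on a smaller disc when all the functions agree at its centre. The growth argument and the elimination by differentiation used below are classical devices due to Borel.

**Lemma 4.** Fix $c_1,\dots,c_n\in\mathbb C$. For $\nu=1,2,\dots$, let $U_1,\dots,U_n$, depending on $\nu$, be holomorphic and zero-free in $|\zeta|<1$, with
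$$U_i(0)=1,\qquad \sum_ic_iU_i=0 .$$
Then there are a subsequence and a partition of $\{1,\dots,n\}$ such that, in each block $Q$, we have $\sum_{i\in Q}c_i=0$ and the ratios $U_i/U_j$, $i,j\in Q$, are uniformly bounded on $|\zeta|\le4^{-n}$.

*Proof.* We use induction on $n$, the case $n=1$ being trivial. An index with $c_i=0$ can form its own block, so assume that all $c_i\neq0$. After division by $U_1$, write $U_i=e^{g_i}$ with $g_1=0$ and $g_i(0)=0$. Define
$$\Omega_{ij}(r)=\max_{|\zeta|\le r}|\operatorname{Re}(g_i-g_j)|,\qquad \Omega(r)=\max_{i,j}\Omega_{ij}(r).$$
If $\Omega(1/2)$ is bounded along a subsequence, one block suffices. Suppose therefore that $\Omega(1/2)\to\infty$. All estimates below are for large $\nu$.

*Step 1: choice of radii and blocks.* Starting from $r=1/2$, replace $r$ by $r'=r+1/\log\Omega(r)$ as long as $\Omega(r')>\Omega(r)^2$. Each increment is at most half the previous one, so all these radii stay below $3/4$. Since $\Omega(3/4)$ is finite, the process stops. At the final $r$,
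$$\Lambda:=\log\Omega(r)\to\infty,\qquad \Omega(r+1/\Lambda)\le e^{2\Lambda}.$$
Interior estimates for harmonic functions give, for each $k\ge1$,
$$|g_i^{(k)}(\zeta)|=O(\Lambda^ke^{2\Lambda}),\qquad |\zeta|\le r+1/(2\Lambda).\tag{7}$$

Call a sequence *moderate* if its modulus is at most $\Lambda^K$ for some fixed $K$. Put $r_k=r+k/(2n\Lambda)$ for $0\le k\le n$. Pass to a subsequence along which each $\Omega_{ij}(r_k)$ either is moderate or eventually exceeds every power of $\Lambda$.

For each $k$, moderateness of $\Omega_{ij}(r_k)$ is an equivalence relation on the indices. The resulting partitions become finer as $k$ increases. The first has at least two blocks, because $\Omega(r)=e^\Lambda$. Since there are $n+1$ partitions, two consecutive ones coincide, say at radii $a<b$. Let $Q_1,\dots,Q_t$, $t\ge2$, be their blocks. Choose $i_l\in Q_l$ and put $G_l=g_{i_l}$.

Let $\mathcal R$ be the ring of sequences generated by the $c_i$, the ratios $U_i/U_j$ within blocks, and the derivatives $g_i^{(k)}$, $k\ge1$. It is countable and closed under differentiation. By (7), each of its elements is bounded on $|\zeta|\le b$ by $\exp(\Lambda^K)$ for some $K$.

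Call $\psi\in\mathcal R$ *negligible* if, for every $K$, eventually
$$\max_{|\zeta|\le1/4}|\psi|\le\exp(-\Lambda^K).\tag{8}$$
By a diagonal argument, we may assume that every other element of $\mathcal R$ eventually satisfies the reverse inequality for some $K$.

*Step 2: two estimates.*

(a) *The radius $1/4$ in (8) may be replaced by $e^{-3\Lambda}$ or by $(a+b)/2$.*

Apply Hadamard's three circles theorem to radii $\rho_1<\rho_2<b$, with $\rho_1,\rho_2$ among these three. The weight of the inner circle is $\log(b/\rho_2)/\log(b/\rho_1)\ge(b-a)/(6\Lambda)$. Its reciprocal is moderate, which proves (a).

(b) *If $\psi_1,\psi_2\in\mathcal R$ are not negligible, then $\log|\psi_1|$ and $\log|\psi_2|$ are uniformly moderate on some circle $|\zeta|=\rho$ with $a\le\rho\le(a+b)/2$.*

Rescale so that $b=1$. The range of $\rho$ becomes $[1-2\delta,1-\delta]$, with $1/\delta$ moderate. Let $\psi$ be either function divided by its maximum modulus on the unit disc; the logarithm of that maximum is moderate. There is a point $|\zeta_1|\le1/2$ at which $H:=-\log|\psi(\zeta_1)|$ is moderate. Factoring out the zeros $\omega$ of $\psi$ in the open disc gives
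$$-\log|\psi(\zeta)|=v(\zeta)+\sum_\omega\Gamma(\zeta,\omega),\qquad \Gamma(\zeta,\omega)=\log\frac{|1-\bar\omega\zeta|}{|\zeta-\omega|},$$
where $v\ge0$ is harmonic. The identity $|1-\bar\omega\zeta|^2-|\zeta-\omega|^2=(1-|\zeta|^2)(1-|\omega|^2)$ and the inequalities $1-1/x\le\log x\le x-1$ yield
$$\Gamma(\zeta_1,\omega)\ge\frac{1-|\omega|^2}{6},\qquad \Gamma(\zeta,\omega)\le\frac{1-|\omega|^2}{2|\zeta-\omega|^2}.$$
Thus $\sum_\omega(1-|\omega|^2)\le6H$, and at most $12H/\delta$ zeros lie in $|\omega|\le1-\delta/2$.

We can therefore choose $\rho$ in its range at distance at least $\sigma$ from the moduli of all zeros of both functions, with $1/\sigma$ moderate. On this circle, the sum of the $\Gamma$ terms is at most $3H/\sigma^2$. Harnack's inequality gives $v\le6H/\delta$. This proves (b).

*Step 3: elimination.* We claim that, for $J\subset\{1,\dots,t\}$ and $\psi_l\in\mathcal R$,
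$$\sum_{l\in J}\psi_le^{G_l}=0\quad\Longrightarrow\quad\text{every }\psi_l\text{ is negligible}.\tag{9}$$
This is clear for $|J|=1$, and we proceed by induction on $|J|$. Differentiating the relation and eliminating any chosen term $k$ gives
$$\sum_{l\in J\setminus\{k\}}W_{lk}e^{G_l}=0,\qquad W_{lk}=\psi_k\psi_l'-\psi_l\psi_k'+(G_l'-G_k')\psi_l\psi_k .$$
Hence every $W_{lk}$ is negligible.

Suppose that neither $\psi_l$ nor $\psi_k$ is negligible, where $l\ne k$. On the circle given by (b), the function $e^{G_l-G_k}\psi_l/\psi_k$ has logarithmic derivative $W_{lk}/(\psi_l\psi_k)$. By (a) and (b), this derivative tends uniformly to zero. It follows that $\operatorname{Re}(G_l-G_k)$ has moderate oscillation on the circle. Its mean there is zero, so by the maximum principle it is moderate on $|\zeta|\le a$. This contradicts the choice of the blocks.

So all the $\psi_l$ are negligible, with at most one exception $\psi_k$. By (7), all $G_l$ tend uniformly to zero on $|\zeta|\le e^{-3\Lambda}$. Hence $\psi_k=-\sum_{l\ne k}\psi_le^{G_l-G_k}$ satisfies the bound (8) on that disc. It is negligible by (a), which proves (9).

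*Step 4: splitting.* Apply (9) to $\psi_l=\sum_{i\in Q_l}c_iU_i/U_{i_l}$. Each $\psi_l$ tends uniformly to zero on $|\zeta|\le1/4$. Its value at the origin is the constant $\sum_{i\in Q_l}c_i$, which must therefore be zero.

Replace $U_{i_l}$ by $U_{i_l}(1-\psi_l/c_{i_l})$. The correcting factor equals $1$ at the origin and tends uniformly to $1$ on $|\zeta|\le1/4$. On this disc, each block now satisfies an exact relation among fewer than $n$ zero-free functions. Rescale the disc and apply the induction hypothesis to each block in turn. ∎

### B. Patterns stabilised by one controller

A stable loop is, in particular, stable when one period $h\in\mathcal H$ is used at all times. Fix such an $h$ and a controller (2). Let $\mathcal A_\varphi$ be the closed-loop matrix, now defined for all $\varphi\in\mathbb C^m$, and put $\Delta(\zeta,\varphi)=\det(I-\zeta\mathcal A_\varphi)$. If $\varphi$ is stabilised, then $\Delta(\cdot,\varphi)$ has no zeros in the unit disc. The identity $\det(I-UV)=\det(I-VU)$ gives
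$$\Delta=\det(I-\zeta A^h)\,\det\begin{bmatrix}I-PFD_c^h&-PFC_c^h\\ -\zeta B_c^h&I-\zeta A_c^h\end{bmatrix},\tag{10}$$
with $P$ as in (3). Since $F$ enters only $p$ rows, $\Delta$ has degree at most $p$ in $\varphi$, whatever the order of the controller.

A *blocking zero* is a point $|\zeta_0|<1$ such that $I-\zeta_0A^h$ is invertible and $P(\zeta_0)=0$. By (10), $\Delta(\zeta_0,\varphi)$ does not depend on $\varphi$. An eigenvalue $\mu$ of $A^h$ with $|\mu|>1$ is *$\varepsilon$-close* to $\zeta_0$ if
$$|1/\mu-\zeta_0|\le\varepsilon\,|1-\bar\zeta_0/\mu| .$$
The origin is always a blocking zero, and $\varepsilon$-closeness to it means that $|\mu|\ge1/\varepsilon$.

We say that $\mu$ is *driven only by* $I\subset\{1,\dots,m\}$ if it has a left eigenvector annihilating $b_j^h$ for all $j\notin I$. In that case $\Delta(1/\mu,\cdot)$ vanishes on
$$V_I=\{\varphi\in\mathbb C^m:\varphi_j=0\text{ for all }j\in I\}.$$
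Polynomials in $\varphi$ are allowed complex coefficients.

**Lemma 5.** There is $\varepsilon=\varepsilon(m,p)\in(0,1)$ with the following property. Consider any plant with $m$ actuators and $p$ sensors, a period $h$, and a blocking zero $\zeta_0$. Every nonempty set $\mathcal C$ of patterns stabilised by one controller has a partition into blocks such that:

i) The indicator function of each block agrees on $\mathcal C$ with a polynomial of degree at most $p$.

ii) Suppose that some eigenvalue $\varepsilon$-close to $\zeta_0$ is driven only by $I$, and let $\mathcal U$ be a nonempty union of blocks. Then some polynomial of degree at most $p$ vanishes on $V_I$, is constant on each block in $\mathcal U$, and is not identically zero on $\mathcal U$.

*Proof.* Otherwise there are counterexamples with $\varepsilon\to0$. Passing to a subsequence, we may assume that they share the same $\mathcal C$. Compose $\Delta$ with an automorphism of the disc taking $0$ to $\zeta_0$, and divide by the nonzero constant $\Delta(\zeta_0,\cdot)$. We obtain functions $U(\zeta,\varphi)$ of degree at most $p$ in $\varphi$. They equal $1$ at $\zeta=0$ and are zero-free for $\varphi\in\mathcal C$.

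Pass to a subsequence along which the maximum modulus on $|\zeta|\le4^{-|\mathcal C|}$ of each ratio $U(\cdot,\varphi)/U(\cdot,\varphi')$, $\varphi,\varphi'\in\mathcal C$, either is bounded or tends to infinity. Put two patterns in the same block if their ratio and its reciprocal are bounded.

Let $c\in\mathbb C^{\mathcal C}$ annihilate the restrictions to $\mathcal C$ of all polynomials of degree at most $p$. Then $\sum_\varphi c_\varphi U(\cdot,\varphi)=0$. The partition supplied by Lemma 4 refines ours, so $c$ sums to zero on each of our blocks. By linear duality, i) holds.

Hence ii) fails for this partition in every counterexample. We may assume that it fails with the same $I$ and $\mathcal U$. The eigenvalues concerned give points $\omega\to0$ such that $U(\omega,\cdot)$ vanishes on $V_I$. By Schwarz's lemma, $U(\omega,\varphi)/U(\omega,\varphi')\to1$ within each block.

Divide $U(\omega,\cdot)$ by its largest modulus on $\mathcal U$. A subsequence converges on $\mathcal U$ to a nonzero function that is constant on blocks. The restrictions to $\mathcal U$ of the polynomials of degree at most $p$ vanishing on $V_I$ form a closed subspace of $\mathbb C^{\mathcal U}$, so the limit is one of them. Thus ii) holds, a contradiction. ∎

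### C. Bank size and actuator redundancy

We can now establish the main result.

**Theorem 1.** Let $1\le f\le s<m$.

i) Under uniform sampling, every plant with $m$ actuators and $s$ spare actuators satisfies
$$\kappa(f)\le9^f(m/s)^{f-1}.$$

ii) For every finite $\mathcal H$, there is a plant with $m$ actuators, $s$ spare actuators and one sensor for which
$$\kappa(f)\ \ge\ \frac{\binom mf}{\binom sf+m\sum_{j<f}\binom sj}\ \ge\ 6^{-f}(m/s)^{f-1}.\tag{11}$$

*Proof.* i) The case $f=1$ is Lemma 1. For $f\ge2$, put $g=\lfloor(s-1)/(f-1)\rfloor$, so that $g\ge1$ and $g\ge s/(2f)$. Divide the actuators into $\lceil m/g\rceil\le3fm/s$ groups of at most $g$ members.

Disconnecting any $f-1$ groups removes at most $s-1$ actuators, and so leaves a plant with one spare actuator. Lemma 1 gives a controller that tolerates one outage among the remaining actuators. Any set of at most $f$ outages has at most one member outside some $f-1$ groups. Hence
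$$\kappa(f)\le\binom{\lceil m/g\rceil}{f-1}\le\frac{f^f}{f!}\Big(\frac{3m}s\Big)^{f-1}\le9^f\Big(\frac ms\Big)^{f-1}.\tag{12}$$

ii) Let $\varepsilon=\varepsilon(m,1)$. Assign distinct numbers $a_I\in(1,1+\varepsilon)$ to the sets $I$ of $s+1$ actuators. For $\lambda>0$, consider
$$\begin{aligned}
\dot x_I&=\lambda\Big(a_Ix_I+\sum_{j\in I}\varphi_ju_j\Big),\\
\dot x_0&=\lambda\Big(-x_0+\sum_j\beta_j\varphi_ju_j\Big),\qquad y=x_0+\sum_Ix_I .
\end{aligned}\tag{13}$$
Fix $h\in\mathcal H$, and define $\beta_j$ by
$$\sum_{I\ni j}\frac{e^{a_I\lambda h}-1}{a_I(e^{\lambda h}-e^{a_I\lambda h})}+\beta_j\frac{1-e^{-\lambda h}}{e^{\lambda h}-e^{-\lambda h}}=0 .$$
Then $\zeta_0=e^{-\lambda h}$ is a blocking zero. The eigenvalue $e^{a_I\lambda h}$ is driven only by $I$. It is $\varepsilon$-close to $\zeta_0$ by the Schwarz–Pick lemma, because $a\mapsto e^{-a\lambda h}$ maps the right half-plane into the disc and $(a_I-1)/(a_I+1)<\varepsilon$.

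We next check the redundancy. Write $A=\lambda\bar A$. As $\lambda\to0$, each $\beta_j$ converges, so $B/\lambda$ tends to a matrix $\bar B$. The unstable eigenvalues of $\bar A$ are distinct, and after $s$ outages each is still reached by an actuator. Hence there are gains making $\bar A+\bar BFM$ and $\bar A-LC$ Hurwitz. For every $h'\in\mathcal H$,
$$\begin{aligned}
A^{h'}+B^{h'}FM&=I+\lambda h'(\bar A+\bar BFM)+o(\lambda),\\
A^{h'}-\lambda h'LC&=I+\lambda h'(\bar A-LC)+o(\lambda).
\end{aligned}$$
For small $\lambda$, each of these families has a common quadratic Lyapunov function. Thus (13) has $s$ spare actuators.

Let $\mathcal C$ be a nonempty set of patterns with exactly $f$ zeros, all stabilised by one controller. Partition it as in Lemma 5. The indicators of the blocks are linearly independent restrictions of affine functions, and $\mathcal C$ lies in an affine hyperplane. So there are at most $m$ blocks.

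Let $Z\subset\mathbb C^m$ be spanned by the differences of patterns lying in a common block. For each $I$ with $|I|=s+1$, apply Lemma 5 ii) with $\mathcal U=\mathcal C$. An affine function vanishing on $V_I$ is a linear form in the coordinates in $I$. We therefore obtain a nonzero form of this kind that annihilates $Z$. Consequently, $Z$ does not project onto any $s+1$ coordinates, and $\dim Z\le s$.

Choose a set $J$ of at most $s$ coordinates on which $Z$ projects injectively. Within a block, a pattern is determined by its entries in $J$. At most $\binom sf$ patterns in total have all their zeros in $J$, and each block contains at most $\sum_{j<f}\binom sj$ other patterns. Hence
$$|\mathcal C|\le\binom sf+m\sum_{j<f}\binom sj .$$
A bank must cover all $\binom mf$ patterns with $f$ zeros, which gives the first inequality in (11).

For the second, use $\binom sf\le m\binom s{f-1}$, $\binom mf\ge(m/f)^f$ and
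$$\sum_{j<f}\binom sj\le(s/f)^{f-1}(1+f/s)^s\le e^f(s/f)^{f-1}.$$
The quotient in (11) is then at least $(m/s)^{f-1}/(2fe^f)$, and $2fe^f\le6^f$. ∎

The bank in i) remains stable under sufficiently small, arbitrary variations of the period, since its closed loops satisfy strict Lyapunov inequalities.

Setpoint tracking can be included in i) with the same bound. Suppose that a performance output $v=C_vx$ is measured, and that the steady-state matrix
$$\begin{bmatrix}I-A^h&B^hF\\-C_v&0\end{bmatrix}$$
of [1] has full row rank for all patterns with at most $s$ zeros. Append the measured state $\eta^+=\eta+v-v_{ref}$. By the Hautus test, the augmented discrete-time plant has $s$ spare actuators, and the proof of i) applies to it. Stability then gives $v\to v_{ref}$ at the sampling instants.

### D. Bank size and number of sensors

The second theorem bounds the bank size of individual plants, and its lower bound does not depend on the number of spare actuators. The last step of the proof of that bound is the polynomial argument of Alon and Füredi [17].

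**Theorem 2.** Consider a plant with $m$ actuators and $p$ sensors, and let $1\le f<m$.

i) Suppose that, for some $h\in\mathcal H$, an eigenvalue of $A^h$ is $\varepsilon(m,p)$-close to a blocking zero. This holds, in particular, if $A^h$ has spectral radius at least $1/\varepsilon(m,p)$. Then
$$\kappa(f)\ge\frac{f+1}{2p}.$$

ii) For any $\mathcal H$, if the plant has $m-1$ spare actuators, then $\kappa(f)\le\lceil(f+1)/2\rceil$.

iii) Under uniform sampling, if $p\le m$ and the restriction of the plant to every set of $p$ actuators satisfies the hypotheses of Lemma 3, then $\kappa(f)\le\lceil(f+1)/p\rceil$.

*Proof.* i) Let $\mathcal C$ be a nonempty set of patterns stabilised by one controller. We construct a polynomial of degree at most $2p$ that vanishes on $\mathcal C$ but not at $\varphi=0$.

Let $g_1,\dots,g_t$ be the polynomials in Lemma 5 i). If they all vanish at $0$, take $1-\sum_lg_l$. Otherwise, choose $l$ with $g_l(0)\ne0$. Apply Lemma 5 ii) with $I=\{1,\dots,m\}$ and $\mathcal U$ equal to block $l$. After scaling, it gives a polynomial $\ell$ of degree at most $p$ with $\ell(0)=0$ and $\ell=1$ on that block. Then $g_l(1-\ell)$ has the required properties.

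Suppose that an adequate bank has $\kappa$ entries, with $2p\kappa\le f$. The product of the corresponding polynomials has degree at most $f$. It vanishes on every pattern with at most $f$ zeros, but not at $0$. On $\{0,1\}^m$, it can be written as
$$\sum_{|S|\le f}\alpha_S\prod_{j\in S}(1-\varphi_j).$$
Evaluating at the pattern whose zero set is $S$, and using induction on $|S|$, gives $\alpha_S=0$ for all $S$. The product therefore vanishes at $0$, a contradiction.

ii) Cover $f+1$ actuators by $\lceil(f+1)/2\rceil$ pairs. For each pair, use the controller of Lemma 2 with all other actuators disconnected. After at most $f$ outages, some pair contains a working actuator.

iii) Use sets of $p$ actuators and Lemma 3 in the same way. ∎

For a given $h$, the hypotheses of iii) hold for almost every plant with $p\le\min\{m,\dim x\}$. When i) also applies, the bank size is thus determined within a factor of two. When $p=1$ and both i) and ii) apply,
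$$\kappa(f)=\lceil(f+1)/2\rceil .\tag{14}$$

## V. Example

Consider a first-order plant with parallel actuators,
$$\dot x=\lambda x+\sum_{j=1}^m\varphi_ju_j,\qquad y=x,\qquad\lambda>0 .$$
Each actuator admits a deadbeat gain for every period, so the plant has $m-1$ spare actuators for every $\mathcal H$. If $\lambda h$ is large enough for some $h\in\mathcal H$, then (14) holds. One controller suffices for one outage, two are needed for two or three outages, and three for four or five.

Under uniform sampling, the entries can be written explicitly. Put $\mu=e^{\lambda h}$ and scale the inputs so that $x^+=\mu x+\sum_j\varphi_ju_j$. For an integer $k>\mu\ln2$, let
$$U(\zeta)=(1-a\zeta)^k,\qquad a=\mu(1-2^{-1/k})<1 .$$
Then $U(0)=1$ and $U(1/\mu)=1/2$. Send to both actuators of a pair the output of a minimal realisation of
$$K(\zeta)=\frac{(1-\mu\zeta)(U-1)}{\zeta\,(2U-1)} .$$
If $j$ working actuators receive this signal, the closed-loop polynomial is $1+(2-j)(U-1)$. It equals $1$ for $j=2$ and $U$ for $j=1$, and both are stable.

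To cover $j=3$ as well, $U$ would have to omit both $0$ and $2$ in the unit disc. Schottky's theorem rules this out for large $\mu$. Theorem 2 shows that sending different signals to the three actuators cannot remove the obstruction.

Limited redundancy makes a large difference. Take $m=100$, $f=3$ and uniform sampling. A bank with one entry per pattern has $166{,}751$ entries. With $99$ spare actuators, two entries suffice. With three spare actuators, (12) shows that $4{,}950$ entries always suffice, and (11) shows that some plants need at least $231$.

## VI. Conclusions

We have studied the smallest bank of linear controllers, or virtual actuators, that stabilises a plant after any $f$ persistent outages, when the controller matrices depend only on the sampling period. Under uniform sampling and with $s$ spare actuators, its worst-case size is $(m/s)^{f-1}$ up to a factor $9^f$. A plant with $p$ sensors and a sufficiently fast, or nearly cancelled, unstable mode needs at least $(f+1)/(2p)$ entries, however redundant its actuators are. Both lower bounds hold under controller-driven sampling.

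Three questions remain open. The upper bound of Theorem 1 is proved only for uniform or nearly uniform sampling, and extending Lemma 2 to any number of actuators would remove this restriction. The plant (13) has one sensor and many modes, and we do not know how far additional sensors can lower the exponent $f-1$. Finally, $\varepsilon(m,p)$ is obtained by compactness, and an explicit value would allow Theorem 2 i) to be checked on a given plant.

## References

[1] E. N. Osella, H. Haimovich, and M. M. Seron, "Fault-tolerant control under controller-driven sampling using virtual actuator strategy," arXiv:1305.3252, 2013.

[2] T. Steffen, *Control Reconfiguration of Dynamical Systems*. Springer, 2005.

[3] M. M. Seron, J. A. De Doná, and J. H. Richter, "Bank of virtual actuators for fault tolerant control," in *Proc. 18th IFAC World Congress*, 2011.

[4] M. Vidyasagar and N. Viswanadham, "Reliable stabilization using a multi-controller configuration," *Automatica*, vol. 21, 1985.

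[5] C. A. Desoer and A. N. Gündeş, "Stability under sensor or actuator failures," in *Proc. 27th IEEE Conf. on Decision and Control*, 1988.

[6] R. J. Veillette, J. V. Medanić, and W. R. Perkins, "Design of reliable control systems," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[7] J. Stoustrup and V. D. Blondel, "Fault tolerant control: a simultaneous stabilization result," *IEEE Trans. Automatic Control*, vol. 49, no. 2, pp. 305–310, 2004.

[8] L. Ballotta and G. Joseph, "Minimal actuator selection for linear time invariant systems," arXiv:2601.08338, 2026.

[9] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Automatic Control*, vol. 30, 1985.

[10] V. Blondel, *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

[11] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

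[12] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.

[13] J. M. Buffington and D. F. Enns, "Lyapunov stability analysis of daisy chain control allocation," *J. Guidance, Control, and Dynamics*, vol. 19, 1996.

[14] H. Cartan, "Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications," *Ann. Sci. École Norm. Sup.*, vol. 45, 1928.

[15] A. Eremenko, "A counterexample to Cartan's conjecture on holomorphic curves omitting hyperplanes," *Proc. Amer. Math. Soc.*, vol. 124, 1996.

[16] K. Yamanoi, "Bloch's principle for holomorphic maps into subvarieties of semi-abelian varieties," arXiv:2304.05715, 2023.

[17] N. Alon and Z. Füredi, "Covering the cube by affine hyperplanes," *European J. Combinatorics*, vol. 14, 1993.
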